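\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cen}{cen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\title{Sharp Mismatch Limits for Adaptive Observers of One-Sided Lipschitz Systems Using Estimated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without exact output matching, the parameter error of an adaptive observer corrupts the state estimates from which its history stack is built. This paper determines how much mismatch can be tolerated. The plants considered satisfy global incremental bounds, have contracting unmeasured dynamics, and are excited at level $g$ in repeated episodes. The answer depends on a dimensionless ratio $\kappa$ of mismatch to excitation. For $\kappa<1/\sqrt2$, one estimated trajectory with a refreshed stack gives an ultimate parameter error of at most $\sqrt2\,w/[g(1-\sqrt2\kappa)]$, where $w$ is the disturbance level, at a rate per episode that does not deteriorate with the number $q$ of parameters. For observers that access the model only through local evaluations, both this bound (capped at the prior radius) and the threshold are optimal as $q$ grows. Any fixed smaller error, and for $\kappa>1/\sqrt2$ any fixed improvement on the prior radius, requires $\ee^{\Omega(q)}$ evaluations in the worst case. This holds for smooth single-output plants with $q+1$ states, and for observers with unlimited memory and randomization. An exponentially large observer bank works for every $\kappa<1$. For $\kappa\ge1$, there are disturbance-free plants on which no observer improves on the prior radius.
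\end{abstract}

\section{Introduction}

Classical adaptive observers rely on persistence of excitation and on a matching condition that lets the output error replace the state error in the parameter update \cite{NA,CR}. Integral concurrent learning relaxes the first requirement by storing window integrals in a history stack \cite{Parikh}.

When only an output is measured, the stack has to be computed from estimated states. This was done for second-order systems in \cite{Kam} and for affine systems in \cite{Ogri}, where old data are purged and large observer gains are used to make the new data accurate. Taghavifar and Delgado Aguilar \cite{TD} treated one-sided Lipschitz (OSL), quadratically inner-bounded (QIB) systems and quantified the failure of matching by a constant $\bar m_\Psi$. Their stability condition can be met for any value of $\bar m_\Psi$ by raising the stack gain. However, their ultimate bound contains the state error $\bar e_s$ at the time of recording, and $\bar e_s$ is itself driven by the parameter error through the mismatch. It therefore remains open how much mismatch permits learning, and how small the bound can be made.

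Two other lines of work bear on this question. Supervisory observers sample the parameter set with a bank of state observers \cite{Chong}, and a grid of samples grows exponentially with the number $q$ of parameters. Set-membership methods estimate a parameter by the center of a feasible set \cite{MV}. For static linear measurements with bounded errors, Filmus, Moran and Nesterova \cite{FMN} showed that the limiting optimal error is given by Jung's constant \cite{Jung}. In that problem the errors are arbitrary. The stored residuals here come from a known model, so an observer might hope to remove them by evaluating the model at other states.

This paper shows when that is affordable. Under the assumptions of Section~\ref{sec:problem}, which include recurring excitation, the mismatch enters through one ratio $\kappa$. The contributions are: (i) an observer with one estimated trajectory that converges exponentially for $\kappa\le1/\sqrt2$, up to an explicit disturbance term and with no term in $\bar e_s$ (Theorem~\ref{thm:single}); (ii) a lower bound showing that, for observers limited to local model evaluations, neither this threshold nor this disturbance term can be improved for large $q$ without exponentially many evaluations (Theorem~\ref{thm:main}, the main result); and (iii) the exact threshold $\kappa=1$ for unrestricted observers (Theorems~\ref{thm:bank} and~\ref{thm:all}). The proof of (ii) hides a bump in the model, as is customary in oracle complexity \cite{NY}. It uses a set that is hard to cover by balls slightly smaller than Jung's ball, and exponential covering phenomena of this kind are known from \cite{BL}. The new step is to realize such a set by smooth, persistently excited plants with identical outputs, with no loss in the constants.

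\section{Problem Formulation}
\label{sec:problem}

The plant of \cite{TD} is written as
\begin{equation}
\label{eq:plant}
\dot x=Ax+Bu+\phi(x,u)+\Phi(x,u)\theta+d(t),\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $y\in\R^p$, and an unknown constant $\theta\in\R^q$. The functions $\phi$ and $\Phi$ are continuous, and locally Lipschitz in $x$ uniformly in $u$. Coordinates are chosen so that $C=[I_p\;\;0]$ and $x=\col(y,\eta)$. Put
\[
f(x,u)\triangleq Ax+Bu+\phi(x,u),\qquad F(x,u,\vartheta)\triangleq f(x,u)+\Phi(x,u)\vartheta .
\]
Subscripts $1$ and $2$ on $f,F,\Phi,d$ denote the measured and unmeasured rows. Unmarked norms are Euclidean or induced Euclidean norms.

\begin{assumption}
\label{ass:bounds}
The signals $u$ and $d$ are measurable, $u$ takes values in a compact set $\mathcal U$, and the solution exists for all $t\ge0$. For known constants,
\[
\theta\in\Omega_\theta\triangleq\{\vartheta:\|\vartheta\|\le\bar\theta\},\quad
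\|\eta(0)\|\le E_0,\quad \|d_1(t)\|\le\bar d_1,\quad \|d_2(t)\|\le\bar d_2 .
\]
\end{assumption}

\begin{assumption}
\label{ass:osl}
There are known $a,c,\bar m,\bar\Phi>0$ such that, for all $x=\col(y,\eta)$, $\hat x=\col(y,\hat\eta)$, $u\in\mathcal U$ and $\vartheta\in\Omega_\theta$, with $e\triangleq\eta-\hat\eta$,
\begin{align}
e^\top[F_2(x,u,\vartheta)-F_2(\hat x,u,\vartheta)]&\le-a\|e\|^2,\label{eq:osl}\\
\|F_1(x,u,\vartheta)-F_1(\hat x,u,\vartheta)\|&\le c\|e\|,\label{eq:lip}\\
\|\Phi_2(x,u)\|\le\bar m,\qquad\|\Phi_1(x,u)\|&\le\bar\Phi.\label{eq:mis}
\end{align}
\end{assumption}

\begin{remark}
Suppose that the assumptions of \cite{TD} hold globally, with $P=I$ in its linear matrix inequality (LMI). Then \cite[Lemma~1]{TD}, applied to errors in $\ker C$, gives \eqref{eq:osl} with $a=a_e/2$. The residual constant $c_e$ of \cite[Lemma~2]{TD} is an admissible $c$, and $\bar m$ can be any positive bound on the least mismatch $\bar m_{\Psi^\star}$ of \cite[Remark~1]{TD}. A general $P\succ0$ and a general $C$ of full row rank lead to Assumption~\ref{ass:osl} after linear changes of the state and output coordinates.
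\end{remark}

Time is divided into episodes $I_k=[kT,(k+1)T)$, $k\ge0$. Each consists of $N$ windows $W_1,\dots,W_N$ of length $\Delta=T/N$.

\begin{assumption}
\label{ass:exc}
There is a known $g>0$ such that, in every episode, the true-state regressors $\mathcal G_i^x\triangleq\int_{W_i}\Phi_1(x,u)\,d\tau$ satisfy
\begin{equation}
\label{eq:exc}
\max_{1\le i\le N}\|\mathcal G_i^xv\|\ge g\Delta\|v\|\qquad\text{for all }v\in\R^q .
\end{equation}
\end{assumption}

An information matrix $\sum_i(\mathcal G_i^x)^\top\mathcal G_i^x\succeq\sigma_NI$ gives \eqref{eq:exc} with $g=\sqrt{\sigma_N/N}/\Delta$. Conversely, \eqref{eq:exc} gives such a bound with $\sigma_N=g^2\Delta^2$. A trajectory is called \emph{admissible} if Assumptions~\ref{ass:bounds}--\ref{ass:exc} hold. The mismatch ratio, the disturbance level, and Jung's factor are
\begin{equation}
\label{eq:kappa}
\kappa\triangleq\frac{c\,\bar m}{a\,g},\qquad
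w\triangleq\bar d_1+\frac{c\,\bar d_2}{a},\qquad
J_q\triangleq\sqrt{\frac{2q}{q+1}}<\sqrt2 .
\end{equation}

\begin{definition}
\label{def:obs}
Fix $\varrho>0$. An \emph{evaluation} at $\xi\in\R^n$ returns $\phi$ and $\Phi$ on the whole set $\{x:\|x-\xi\|\le\varrho\}\times\mathcal U$. An \emph{estimated-state observer} is an algorithm, possibly randomized, that is given $u$, $y$, $A$, $B$, $C$, $\mathcal U$ and the constants above, and that learns about $\phi$ and $\Phi$ only through successive evaluations. Offline evaluations are counted, but memory and arithmetic are free. An \emph{unrestricted observer} is given $\phi$ and $\Phi$ in full.
\end{definition}

A scheme that uses the model along $n_c$ continuous arcs of total length $\mathcal L$ needs at most $n_c+\mathcal L/\varrho$ evaluations, since a new one is required only when an arc starts or leaves the last ball. Definition~\ref{def:obs} thus covers the observers of \cite{Ogri,TD} with gains chosen from the given constants. It also covers extended Kalman filters, observer banks, and repeated simulation over stored data.

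\section{Observer and Learning Identity}

The measured part of the state is not estimated, and the observer is
\begin{equation}
\label{eq:obs}
\hat x=\col(y,\hat\eta),\qquad\dot{\hat\eta}=F_2(\hat x,u,\hat\theta),\qquad\hat\eta(0)=0 .
\end{equation}
The parameter error is denoted by $\tilde\theta\triangleq\theta-\hat\theta$.

\begin{lemma}
\label{lem:error}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:osl}, let $\hat\theta$ and $R$ be piecewise constant, with $\|\tilde\theta(t)\|\le R(t)$ on $[0,t_1)$. Then $\|e(t)\|\le E(t)$ on $[0,t_1]$, where
\begin{equation}
\label{eq:E}
\dot E=-aE+\bar mR+\bar d_2,\qquad E(0)=E_0 .
\end{equation}
\end{lemma}
\begin{proof}
The error obeys $\dot e=F_2(x,u,\theta)-F_2(\hat x,u,\theta)+\Phi_2(\hat x,u)\tilde\theta+d_2$. By \eqref{eq:osl} and \eqref{eq:mis}, $\frac{d}{dt}\|e\|\le-a\|e\|+\bar mR+\bar d_2$ almost everywhere. The comparison lemma gives the bound, which also excludes finite escape in \eqref{eq:obs}.
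\end{proof}

The stack of an episode consists of the output-integral pairs of \cite{TD},
\[
\mathcal Y_i\triangleq y(t_i)-y(t_i-\Delta)-\int_{W_i}f_1(\hat x,u)\,d\tau,\qquad
\mathcal G_i\triangleq\int_{W_i}\Phi_1(\hat x,u)\,d\tau,
\]
where $W_i=[t_i-\Delta,t_i)$. The misfit of a candidate $\vartheta$ is $\mu(\vartheta)\triangleq\Delta^{-1}\max_i\|\mathcal Y_i-\mathcal G_i\vartheta\|$.

\begin{lemma}
\label{lem:identity}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:osl}, consider an episode in which \eqref{eq:exc} holds and $\|e\|\le\bar e_s$. With $\varepsilon\triangleq c\bar e_s+\bar d_1$,
\begin{equation}
\label{eq:misfit}
g\|\theta-\vartheta\|-\varepsilon\le\mu(\vartheta)\le\bar\Phi\|\theta-\vartheta\|+\varepsilon
\qquad\text{for all }\vartheta\in\Omega_\theta .
\end{equation}
\end{lemma}
\begin{proof}
Integrating $\dot y=F_1(x,u,\vartheta)+\Phi_1(x,u)(\theta-\vartheta)+d_1$ over $W_i$ gives
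\[
\mathcal Y_i-\mathcal G_i\vartheta=\mathcal G_i^x(\theta-\vartheta)
+\int_{W_i}\big[F_1(x,u,\vartheta)-F_1(\hat x,u,\vartheta)+d_1\big]d\tau .
\]
The integral has norm at most $\Delta\varepsilon$ by \eqref{eq:lip}. Now apply \eqref{eq:exc} and $\|\mathcal G_i^x\|\le\Delta\bar\Phi$.
\end{proof}

\section{Set-Based Adaptive Law}

For a compact set $K\subset\Omega_\theta$ and $\delta\ge0$, let $K_\delta$ consist of the points of $K$ that lie within distance $\delta$ of every point of $K$. When $K_\delta\ne\emptyset$, let $\cen(K,\delta)$ be the center of the smallest ball containing it.

\begin{lemma}
\label{lem:center}
Every $\vartheta\in K_\delta$ satisfies $\|\vartheta-\cen(K,\delta)\|\le J_q\delta/2$. In particular, in the setting of Lemma~\ref{lem:identity}, the set $K=\{\vartheta\in\Omega_\theta:\mu(\vartheta)\le\varepsilon\}$ satisfies
\begin{equation}
\label{eq:onestack}
\|\theta-\cen(K,2\varepsilon/g)\|\le J_q\,\frac{c\bar e_s+\bar d_1}{g}.
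\end{equation}
\end{lemma}
\begin{proof}
The set $K_\delta$ has diameter at most $\delta$. Jung's theorem \cite{Jung} states that such a subset of $\R^q$ lies in a ball of radius $\delta\sqrt{q/(2q+2)}=J_q\delta/2$. For the second claim, \eqref{eq:misfit} shows that $\theta\in K$ and that every point of $K$ is within $2\varepsilon/g$ of $\theta$. Hence $\theta\in K_{2\varepsilon/g}$.
\end{proof}

The law starts from $(\hat\theta_0,R_0)=(0,\bar\theta)$. During episode $I_k$, the values $(\hat\theta,R)=(\hat\theta_k,R_k)$ are used in \eqref{eq:obs} and \eqref{eq:E}. At its end, one forms $\varepsilon_k=c\sup_{I_k}E+\bar d_1$ and $K^k=\{\vartheta\in\Omega_\theta:\mu(\vartheta)\le\varepsilon_k\}$, and sets
\begin{equation}
\label{eq:law}
(\hat\theta_{k+1},R_{k+1})=
\begin{cases}
\big(\cen(K^k,2\varepsilon_k/g),\;J_q\varepsilon_k/g\big),&J_q\varepsilon_k/g<R_k,\\
(\hat\theta_k,R_k),&\text{otherwise.}
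\end{cases}
\end{equation}
The stack is then purged, as in \cite{Kam}.

\begin{remark}
Bound \eqref{eq:onestack}, and hence Theorem~\ref{thm:single}, also holds if \eqref{eq:exc} is satisfied by the recorded $\mathcal G_i$ in place of $\mathcal G_i^x$. Indeed, $\theta\in K$ regardless of excitation, and $\|\mathcal G_i(\theta-\vartheta)\|\le2\Delta\varepsilon$ for $\vartheta\in K$. No margin between the estimated-state and true-state information matrices is needed.
\end{remark}

\section{Stability Analysis}

\begin{theorem}
\label{thm:single}
Suppose that Assumptions~\ref{ass:bounds}--\ref{ass:exc} hold and that $\lambda\triangleq J_q\kappa<1$, which is the case whenever $\kappa\le1/\sqrt2$. Define
\[
R_\infty\triangleq\frac{J_qw}{g(1-J_q\kappa)},\quad
E_\infty\triangleq\frac{\bar mR_\infty+\bar d_2}{a},\quad
\Lambda\triangleq\lambda+(1-\lambda)\ee^{-aT}<1,\quad
Z\triangleq\max\Big\{\bar\theta,\frac{aE_0}{\bar m}\Big\}.
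\]
Then the observer \eqref{eq:obs}, \eqref{eq:E}, \eqref{eq:law} satisfies, for all $t\ge0$,
\begin{equation}
\label{eq:conv}
\|\tilde\theta(t)\|\le\min\big\{\bar\theta,\;R_\infty+Z\Lambda^{\lfloor t/(2T)\rfloor}\big\},\qquad
\|e(t)\|\le E_\infty+\frac{\bar m}{a}Z\Lambda^{\lfloor t/(2T)\rfloor}.
\end{equation}
In particular, both errors tend to zero exponentially if $\bar d_1=\bar d_2=0$.
\end{theorem}
\begin{proof}
If $\|\tilde\theta\|\le R$ through episode $k$, Lemma~\ref{lem:error} gives $\|e\|\le E$ there, and \eqref{eq:onestack} gives $\|\theta-\hat\theta_{k+1}\|\le R_{k+1}$. By induction, $\|\tilde\theta\|\le R\le\bar\theta$ and $\|e\|\le E$ at all times.

Put $X\triangleq(a/\bar m)(E-E_\infty)$, so that $\dot X=-aX+a(R-R_\infty)$. Let
\[
Z_k\triangleq\max\{0,\;R_k-R_\infty,\;X(kT)\},\qquad\text{so that }Z_0\le Z .
\]
Since $R$ is nonincreasing, $R-R_\infty\le Z_k$ for $t\ge kT$, and therefore $X\le Z_k$ for $t\ge kT$. The definitions give $J_q(cE_\infty+\bar d_1)/g=\lambda R_\infty+J_qw/g=R_\infty$. Consequently,
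\[
R_{k+1}\le J_q\varepsilon_k/g\le R_\infty+\lambda Z_k .
\]
Integrating the equation of $X$ over $I_{k+1}$ now yields
\[
X((k+2)T)\le\ee^{-aT}Z_k+(1-\ee^{-aT})\lambda Z_k=\Lambda Z_k .
\]
As $\lambda\le\Lambda$, it follows that $Z_{k+2}\le\Lambda Z_k$, which proves \eqref{eq:conv}.
\end{proof}

If only the first $k$ episodes are known to be exciting, the estimate can be frozen at $t=kT$, and the parameter bound at that time remains valid. The next result extends the range of $\kappa$ by means of the sampling idea of \cite{Chong}.

\begin{theorem}
\label{thm:bank}
Suppose that Assumptions~\ref{ass:bounds}--\ref{ass:exc} hold and $\kappa<1$. For each $\zeta>0$, a bank of at most $(1+2\bar\theta/\zeta)^q$ copies of \eqref{eq:obs} achieves
\[
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\frac{J_qw}{g(1-\kappa)}+\Big(2+\frac{\bar\Phi+g}{g(1-\kappa)}\Big)\zeta .
\]
\end{theorem}
\begin{proof}
A maximal $\zeta$-separated set $\{\vartheta_j\}\subset\Omega_\theta$ has at most the stated size, by comparison of volumes, and contains a point $\vartheta_*$ within $\zeta$ of $\theta$. Run one copy for each constant $\hat\theta=\vartheta_j$. Let $\mu_j$ be the misfit of $\vartheta_j$ on its own stack in episode $k$. By Lemma~\ref{lem:error}, the error of this copy is at most $E_0\ee^{-at}+(\bar m\|\theta-\vartheta_j\|+\bar d_2)/a$. With $w_k\triangleq w+cE_0\ee^{-akT}$, Lemma~\ref{lem:identity} gives
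\[
g(1-\kappa)\|\theta-\vartheta_j\|-w_k\le\mu_j\le(\bar\Phi+g)\|\theta-\vartheta_j\|+w_k .
\]
Thus $K=\{\vartheta_j:\mu_j\le w_k+(\bar\Phi+g)\zeta\}$ contains $\vartheta_*$, and all its points lie within
\[
\delta_k\triangleq\zeta+\frac{2w_k+(\bar\Phi+g)\zeta}{g(1-\kappa)}
\]
of $\vartheta_*$. By Lemma~\ref{lem:center}, the estimate $\cen(K,\delta_k)$ has error at most $\zeta+J_q\delta_k/2$. Let $k\to\infty$ and use $J_q<2$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Throughout this section, $a,c,\bar m,g,\Delta,\bar\theta>0$ and $\bar d_1,\bar d_2\ge0$ are arbitrary fixed numbers, and
\begin{equation}
\label{eq:E0}
E_0\ge(\bar m\bar\theta+\bar d_2)/a .
\end{equation}
The plants have $y\in\R$, $\eta\in\R^q$, $u=(u_0,u_1)\in\R\times\R^q$, and the form
\begin{equation}
\label{eq:hard}
\dot y=-ay+u_0+u_1^\top\theta+\varphi(\eta,u)+d_1,\qquad
\dot\eta=-a\eta+\bar m\theta+d_2 .
\end{equation}
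They satisfy Assumption~\ref{ass:osl}, with $\bar\Phi=\max_{\mathcal U}\|u_1\|$, whenever $\varphi(\cdot,u)$ is $c$-Lipschitz for each $u\in\mathcal U$.

The candidate parameters are the vertices of a product of simplices. Take integers $b\ge2$ and $s\ge1$, let $q=s(b-1)$, and let $0<R\le\bar\theta$. Identify $\R^q$ isometrically with $V^s$, where $V\subset\R^b$ is the subspace of vectors whose entries sum to zero. The $l$th block of $z\in V^s$ is written $z^{(l)}$. Let $v_i\in V$ be the $i$th unit vector of $\R^b$ minus $\mathbf 1/b$. For $j=(j_1,\dots,j_s)\in\{1,\dots,b\}^s$, define
\[
\theta_j\triangleq\frac{\ell}{\sqrt s}\,(v_{j_1},\dots,v_{j_s}),\qquad\eta_j\triangleq\nu\theta_j,
\]
where
\begin{equation}
\label{eq:constants}
\ell\triangleq R\sqrt{\frac b{b-1}},\qquad
\nu\triangleq\frac{\bar m+\bar d_2/R}{a},\qquad
H\triangleq\frac{g\ell}{\sqrt2},\qquad
h\triangleq\max\{H-\bar d_1,0\}.
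\end{equation}
Then $\|\theta_j\|=R$ and, by \eqref{eq:E0}, $\|\eta_j\|\le E_0$.

Each episode has $N=s2^b$ windows, one for each block $l$ and sign vector $\omega\in\{\pm1\}^b$. On that window the input is the constant determined by
\begin{equation}
\label{eq:input}
u_0=H\,\mathbf 1^\top\omega/b,\qquad u_1^\top z=g\sqrt{s/2}\;\omega^\top z^{(l)}\quad\text{for all }z\in V^s .
\end{equation}
Let $\mathcal U$ be the set of these values, and put $\chi_j(u)\triangleq(u_0+u_1^\top\theta_j)/H$.

\begin{lemma}
\label{lem:silent}
The input \eqref{eq:input} satisfies Assumption~\ref{ass:exc}, and $|\chi_j|=1$ on $\mathcal U$. If $\varphi(\eta_j,u)=-h\chi_j(u)$ on $\mathcal U$, then \eqref{eq:hard} with $\theta=\theta_j$ has the constant solution $(y,\eta)=(0,\eta_j)$ for disturbances allowed by Assumption~\ref{ass:bounds}.
\end{lemma}
\begin{proof}
For $v\in V$, the positive entries sum to $\|v\|_1/2$ and the negative entries sum to $-\|v\|_1/2$. Hence $\|v\|_\infty\le\|v\|_1/2$ and
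\[
\|v\|^2\le\|v\|_\infty\|v\|_1\le\|v\|_1^2/2 .
\]
Every $z\in V^s$ has a block with $\|z^{(l)}\|\ge\|z\|/\sqrt s$. Taking $\omega$ to be its sign vector gives $u_1^\top z=g\sqrt{s/2}\,\|z^{(l)}\|_1\ge g\|z\|$, which is \eqref{eq:exc}.

On the window $(l,\omega)$, $u_1^\top\theta_j=H(\omega_{j_l}-\mathbf 1^\top\omega/b)$, so $\chi_j(u)=\omega_{j_l}$. Finally, take $d_1=-(H-h)\chi_j(u)$ and $d_2=\bar d_2\theta_j/R$. These obey the bounds because $0\le H-h\le\bar d_1$, and both right-hand sides of \eqref{eq:hard} vanish at $(0,\eta_j)$.
\end{proof}

One simplex suffices for the bound on unrestricted observers.

\begin{theorem}
\label{thm:all}
Assume \eqref{eq:E0}. Let $R=\bar\theta$ if $\kappa\ge1$, and let $R=\min\{\bar\theta,\,J_q\bar d_1/[g(1-\kappa)]\}$ if $\kappa<1$. For each $q\ge1$, there are a plant \eqref{eq:hard} and a periodic input with $N=2^{q+1}$ such that every unrestricted observer has
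\[
\limsup_{t\to\infty}\mathbb E\|\tilde\theta(t)\|^2\ge R^2
\]
on some admissible trajectory. The expectation is over the observer's random choices, if any. For $\kappa\ge1$, the trajectory can be taken disturbance-free.
\end{theorem}
\begin{proof}
Assume $R>0$. Use the construction with $s=1$, $b=q+1$, and $\bar d_2$ replaced by zero. If $\kappa\ge1$, replace $\bar d_1$ by zero as well. Then $H=gR/J_q$, and the choice of $R$ gives $h\le\kappa H$. For $i\ne j$,
\[
\|\eta_i-\eta_j\|=\sqrt2\,\ell\bar m/a=2\kappa H/c\ge2h/c .
\]
The terms of
\[
\varphi(\eta,u)=-\sum_{j=1}^{q+1}\chi_j(u)\max\{h-c\|\eta-\eta_j\|,0\}
\]
are therefore nonzero only on disjoint open balls, and $\varphi(\cdot,u)$ is $c$-Lipschitz. By Lemma~\ref{lem:silent}, all $q+1$ parameters produce $y\equiv0$ on this one plant, so the observer behaves identically for all of them. Since $\sum_j\theta_j=0$, the average of $\|\theta_j-z\|^2$ over $j$ equals $R^2+\|z\|^2$ for every $z$. At each time, some $j$ thus has mean-square error at least $R^2$, and one $j$ does so at arbitrarily large times.
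\end{proof}

Theorems~\ref{thm:bank} and~\ref{thm:all} identify the threshold $\kappa=1$, and their error bounds agree as $\zeta\to0$ when $\bar d_2=0$, up to the cap $\bar\theta$. For estimated-state observers, many simplices are used, so that no point is close to many candidates.

\begin{lemma}
\label{lem:cover}
For every $z\in\R^q$ and $0<r<R$, the fraction of indices $j$ with $\|\theta_j-z\|\le r$ is at most $\exp[-q(1-r^2/R^2)/b]$.
\end{lemma}
\begin{proof}
There are no such indices if $z=0$. Otherwise, $\|\theta_j-z\|\le r$ implies
\[
\theta_j^\top z\ge\tfrac12\big(R^2-r^2+\|z\|^2\big)\ge\|z\|\sqrt{R^2-r^2}\triangleq\tau .
\]
For uniformly random $j$, the sum $\theta_j^\top z=(\ell/\sqrt s)\sum_lz^{(l)}_{j_l}$ has independent terms of mean zero. The $l$th term lies in an interval of length $L_l=\sqrt{2/s}\,\ell\|z^{(l)}\|$. Hoeffding's inequality \cite{Hoeffding} bounds the probability that such a sum reaches $\tau$ by
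\[
\exp\Big(-\frac{2\tau^2}{\sum_lL_l^2}\Big)=\exp\Big(-\frac{s(R^2-r^2)}{\ell^2}\Big).
\]
The claim follows from $s/\ell^2=q/(bR^2)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:E0}, and let $0<r<\bar\theta$ satisfy
\begin{equation}
\label{eq:target}
g(1-\sqrt2\kappa)\,r<\sqrt2\,w .
\end{equation}
There are an integer $b\ge2$ and numbers $\gamma,\varrho>0$, independent of $q$, with the following property. For every positive multiple $q$ of $b-1$, there are a periodic input with $N=2^bq/(b-1)$ and a finite family of plants \eqref{eq:hard}, each with a specified admissible trajectory. The plants are $C^\infty$ in the state and affine in the input. Run any estimated-state observer with evaluation radius at most $\varrho$ on a uniformly random member. Then, for every time $t$ and integer $M\ge0$, with probability at least $1-(M+2)\ee^{-\gamma q}$, either more than $M$ evaluations have been made by time $t$, or
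\begin{equation}
\label{eq:fail}
\|\tilde\theta(t)\|>r\qquad\text{and}\qquad\|\eta(t)-\hat\eta(t)\|>\frac{\bar mr+\bar d_2}{a}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Choice of constants.} Since \eqref{eq:target} is strict, it also holds with $r$ replaced by some $R\in(r,\bar\theta]$. In the notation of \eqref{eq:constants}, this says
\[
gR/\sqrt2<g\kappa R+w=c\nu R+\bar d_1 .
\]
Moreover, $H\to gR/\sqrt2$ as $b\to\infty$, and $\nu R>(\bar mr+\bar d_2)/a$. One can therefore fix a large $b$ and an $r_1\in(r,R)$ close to $R$ such that
\begin{equation}
\label{eq:slack}
H<c\nu r_1+\bar d_1,\qquad\nu r_1>(\bar mr+\bar d_2)/a .
\end{equation}
Put $r_2\triangleq(r_1+R)/2$, $\varrho\triangleq\nu(r_2-r_1)$, and $\gamma\triangleq(1-r_2^2/R^2)/b$.

\emph{The family.} By \eqref{eq:slack}, $h<c\nu r_1$. Hence there is a smooth function $\beta:\R\to[0,c]$ with compact support in $(0,\nu r_1)$ and integral $h$. The function $\psi(\eta)\triangleq\int_{\|\eta\|}^\infty\beta(\tau)\,d\tau$ is smooth and $c$-Lipschitz. It equals $h$ near the origin and vanishes for $\|\eta\|\ge\nu r_1$. Member $j$ of the family is the plant \eqref{eq:hard} with
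\[
\varphi_j(\eta,u)\triangleq-\chi_j(u)\,\psi(\eta-\eta_j),\qquad\theta=\theta_j .
\]
This function is linear in $u$, and it is $c$-Lipschitz in $\eta$ for $u\in\mathcal U$ because $|\chi_j|=1$ there. By Lemma~\ref{lem:silent}, $(y,\eta)\equiv(0,\eta_j)$ is an admissible trajectory. All members have the same input, output, matrices, constants, and regressor $\Phi$.

\emph{A reference run.} Fix the observer's random choices. Run it with $y\equiv0$, and answer every evaluation as if $\varphi=0$. Stop when it returns its estimates for time $t$, or when it requests evaluation number $M+1$. Form a list containing $\xi_\eta/\nu$ for each answered evaluation point $\xi=\col(\xi_y,\xi_\eta)$. If estimates were returned, add $\hat\theta(t)$ and $\hat\eta(t)/\nu$. The list has at most $M+2$ points and does not depend on $j$.

Call $j$ \emph{hidden} if $\theta_j$ is at distance greater than $r_2$ from every listed point. By Lemma~\ref{lem:cover}, the fraction of hidden indices is at least $1-(M+2)\ee^{-\gamma q}$.

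\emph{The actual run.} Let $j$ be hidden. Every state $\col(y,\eta)$ in an evaluated ball satisfies
\[
\|\eta-\eta_j\|>\nu r_2-\varrho=\nu r_1,
\]
so $\varphi_j$ vanishes on that ball. By induction over the evaluations, the run on member $j$ coincides with the reference run. Unless it requests more than $M$ evaluations, it therefore returns the same estimates, and these satisfy $\|\theta_j-\hat\theta(t)\|>r_2$ and $\|\eta_j-\hat\eta(t)\|>\nu r_2$. Together with \eqref{eq:slack}, this gives \eqref{eq:fail}. Averaging over the random choices completes the proof.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Assume \eqref{eq:E0} and $\kappa\ne1/\sqrt2$, and define
\[
R^\star\triangleq
\begin{cases}
\min\Big\{\bar\theta,\;\dfrac{\sqrt2\,w}{g(1-\sqrt2\kappa)}\Big\},&\kappa<1/\sqrt2,\\[2mm]
\bar\theta,&\kappa>1/\sqrt2 .
\end{cases}
\]
\begin{enumerate}
\item Every accuracy $r>R^\star$ is reached with one estimated trajectory, after a number of episodes bounded independently of $q$.
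\item For $0<r<R^\star$, let $q$, $\gamma$ and $\varrho$ be as in Theorem~\ref{thm:main}. An estimated-state observer that achieves $\|\tilde\theta(t)\|\le r$ with probability at least $1/2$ on every admissible trajectory makes at least $\ee^{\gamma q}/2-2$ evaluations by time $t$ in the worst case.
\item Even without disturbances, no estimated-state observer with $\ee^{o(q)}$ evaluations of sufficiently small fixed radius can guarantee the frozen-stack bound \eqref{eq:onestack}, for all values of the constants, with $J_q$ replaced by a fixed $J<\sqrt2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is immediate if $R^\star=\bar\theta$, by taking $\hat\theta=0$. Otherwise it follows from \eqref{eq:conv}, since $R_\infty\le R^\star$ and $1-\Lambda\ge(1-\sqrt2\kappa)(1-\ee^{-a\Delta})$. For the second claim, \eqref{eq:target} holds, and a budget of $M$ evaluations forces $(M+2)\ee^{-\gamma q}\ge1/2$.

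For the third claim, take $w=0$ and $\kappa>1/\sqrt2$ with $J\kappa<1$. On the family of Theorem~\ref{thm:main}, observer \eqref{eq:obs} with $\hat\theta=0$ gives $\hat\eta\equiv0$, whose error is at most $\bar e_s=\bar m\bar\theta/a$. The improved bound would be $Jc\bar e_s/g=J\kappa\bar\theta<R^\star$, which contradicts the second claim.
\end{proof}

\begin{remark}
The lower bounds hold within the class of \cite{TD}. Rescaling $\eta$ makes $c<a$ without changing $\kappa$ or $w$. Then $A=-aI$, and $\phi=\col(\varphi,0)$ has OSL constant $c$ and QIB constants $(c^2,0)$. Since $\Phi$ does not depend on the state, the constant $\kappa_\Phi>0$ of \cite{TD} can be arbitrarily small. With $P=D=I$, $Y=0$ and $(\tau_1,\tau_2,\tau_3)=(0,1/c,1/\kappa_\Phi)$, a Schur complement reduces the LMI of \cite[Assumption~4]{TD} to
\[
a_e+2c+2\kappa_\Phi+1/a_d\le2a,
\]
which is feasible with $a_e,a_d>0$. The estimated-state and true-state information matrices coincide and are at least $g^2\Delta^2I$, so the coupled gain condition of \cite{TD} holds for a large stack gain. Thus these conditions together do not make $\bar e_s$ small.
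\end{remark}

\section{Examples and Discussion}

Table~\ref{tab:summary} collects the results. For $1/\sqrt2<\kappa<1$ and $w=0$, the data determine $\theta$ exactly, yet removing even a fixed small fraction of the prior error takes exponentially many evaluations in the worst case.

\begin{table}[h]
\centering
\caption{Optimal worst-case parameter error as $q\to\infty$, under \eqref{eq:E0}. All entries are capped at $\bar\theta$.}
\label{tab:summary}
\begin{tabular}{@{}lcc@{}}
\toprule
Mismatch ratio & Estimated-state observers (Corollary~\ref{cor:sharp}) & Unrestricted observers, $\bar d_2=0$\\
\midrule
$\kappa<1/\sqrt2$ & $\sqrt2\,w/[g(1-\sqrt2\kappa)]$ & $\sqrt2\,w/[g(1-\kappa)]$\\
$1/\sqrt2<\kappa<1$ & $\bar\theta$ & $\sqrt2\,w/[g(1-\kappa)]$\\
$\kappa\ge1$ & $\bar\theta$ & $\bar\theta$\\
\bottomrule
\end{tabular}
\end{table}

For a numerical instance, take $w=0$ and $\kappa=0.9$. Then \eqref{eq:slack} holds for $r=0.87\bar\theta$ with $R=\bar\theta$, $b=5$ and $r_1=0.88\bar\theta$. This gives $N=8q$ and $\gamma=0.02328$. For $q=1000$, reducing the prior error by $13\%$ with probability $1/2$ requires more than $6\times10^9$ evaluations.

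The least-squares stack term $\sum_i\mathcal G_i^\top(\mathcal Y_i-\mathcal G_i\hat\theta)$ of \cite{TD} can stall far below the optimal threshold. Consider the scalar-parameter plant
\[
\dot y=-ay+u\theta-c\eta,\qquad\dot\eta=-a\eta+\bar m\theta,
\]
with input value $u_i=1$ on one window and $u_i=1/(1+\sqrt N)$ on the others, so that $g=1$. For constant $\hat\theta$, observer \eqref{eq:obs} has the equilibrium error $e=\bar m\tilde\theta/a$. There the stack term equals
\[
\Delta^2\tilde\theta\sum_iu_i(u_i-\kappa)=\Delta^2\tilde\theta\sqrt N\Big(\frac2{1+\sqrt N}-\kappa\Big).
\]
At $\kappa=2/(1+\sqrt N)$, it vanishes for every wrong estimate, whatever the gain and however often the stack is refreshed. Law \eqref{eq:law} converges on this plant for all $\kappa<1$, because $J_1=1$.

Three restrictions should be kept in view. First, Theorem~\ref{thm:main} is a worst-case bound on model evaluations with $n=q+1$ growing. It does not apply to designs that exploit a closed-form expression of a particular model. Second, the observer of Theorem~\ref{thm:single} uses polynomially many evaluations per episode when $T$ and the speed of $\hat x$ are polynomially bounded, but no polynomial bound is claimed for the arithmetic cost of $\cen$. Any point of $K^k$ can be used instead, which is a convex feasibility problem, and the same proof then gives Theorem~\ref{thm:single} with $2$ in place of $J_q$. Third, convergence to $R_\infty$ uses recurring excitation. With a single exciting episode, the guarantee is \eqref{eq:onestack}.

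\section{Conclusion}

The mismatch that adaptive observers can tolerate was determined for OSL plants with contracting unmeasured dynamics and recurring excitation. One estimated trajectory suffices for $\kappa\le1/\sqrt2$. For large $q$, neither this threshold nor the resulting error bound can be improved with subexponentially many local model evaluations. An exponentially large bank extends the range to $\kappa<1$, and no observer extends it further for all plants of the class.

\begin{thebibliography}{99}

\bibitem{NA} K. S. Narendra and A. M. Annaswamy, \emph{Stable Adaptive Systems}. Prentice-Hall, 1989.

\bibitem{CR} Y. M. Cho and R. Rajamani, ``A systematic approach to adaptive observer synthesis for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 4, pp. 534--537, 1997.

\bibitem{Parikh} A. Parikh, R. Kamalapurkar, and W. E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence using finite excitation,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 33, no. 12, pp. 1775--1787, 2019.

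\bibitem{Kam} R. Kamalapurkar, ``Simultaneous state and parameter estimation for second-order nonlinear systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2017, pp. 2164--2169.

\bibitem{Ogri} T. E. Ogri, Z. I. Bell, and R. Kamalapurkar, ``State and parameter estimation for affine nonlinear systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2023, pp. 1517--1522.

\bibitem{TD} H. Taghavifar and B. Delgado Aguilar, ``Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation,'' arXiv:2608.30977, 2026.

\bibitem{Chong} M. S. Chong, D. Ne\v{s}i\'c, R. Postoyan, and L. Kuhlmann, ``Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 9, pp. 2336--2349, 2015.

\bibitem{MV} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol. 27, no. 6, pp. 997--1009, 1991.

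\bibitem{FMN} Y. Filmus, S. Moran, and E. Nesterova, ``Optimal reconstruction from linear queries,'' arXiv:2605.19625, 2026.

\bibitem{Jung} H. W. E. Jung, ``\"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst,'' \emph{J. Reine Angew. Math.}, vol. 123, pp. 241--257, 1901.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{BL} J. Bourgain and J. Lindenstrauss, ``On covering a set in $\R^N$ by balls of the same diameter,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1469. Springer, 1991, pp. 138--144.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
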